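# A Short Proof of the Strong Coordination Bounds for Noisy Channels with Strictly Causal Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder observes an i.i.d. source strictly causally and is linked to a non-causal decoder by a discrete memoryless channel. Alphabets are finite, local randomness is free, and common randomness has limited rate. Cervia, Luzzi, Le Treust and Bloch gave inner and outer bounds on the region in which the source, the channel signals and the decoder's action can be strongly coordinated outside an arbitrarily small fraction of the time slots. We give a short, complete proof of both bounds, without binning, one-time pads or an analysis of the dependence between blocks. In an appendix, the same method with a second auxiliary variable determines the region exactly.

## I. Introduction

Devices in a decentralized network often communicate in order to act together. Cuff, Permuter and Cover [2] formalized this goal as the approximation of a target distribution. Coordination is *empirical* when the joint type of the actions is close to the target. It is *strong* when the law of the whole sequence is close in total variation to the i.i.d. law.

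This paper concerns two nodes joined by a noisy channel whose input and output must also be coordinated. For a strictly causal encoder, Cuff and Schieler [3] found the empirical coordination region. Cervia, Luzzi, Le Treust and Bloch bounded the strong coordination region, first for a non-causal encoder [4] and then for a strictly causal one [1, Theorem 1]. We reprove the latter theorem. The separate result of [1] on polar codes is not treated here.

The only earlier proof we know is that of [1]. It coordinates one block using five random binnings, two Slepian–Wolf decoders and extra shared randomness that is later removed. It then separates the blocks with a one-time pad, and refers to [4] for the proofs that they are jointly coordinated.

We treat all blocks at once. A uniformly random path through a random codebook produces an *exactly* i.i.d. sequence, and a strictly causal encoder can imitate such a path. The common randomness only selects one codebook from a list. The main observation is that, given the codebook, the channel outputs determine almost the whole path. This gives a pointwise bound on the law produced by one codebook, and the length of the list follows from a variance computation.

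The tools are known. The block-Markov pattern comes from [3], [5]. Deriving the encoder from an ideal distribution is Cuff's method [6], later called the likelihood encoder [7]. Soft covering is due to Wyner [8] and Han and Verdú [9], and we use the truncation proof of [10], [6]. Replacing a random code by a list of samples goes back to Ahlswede [11] and Newman [12]; see Winter [13] for channel simulation. Our outer bound adapts the non-causal converse of [4] and uses its auxiliary variable. Our contribution is the combination of these tools through the path count in Lemma 4, together with the exact region in Theorem 2.

Section II fixes notation, and Section III gives the model and the results. Sections IV and V prove the inner and outer bounds. The appendix proves Theorem 2, which is not needed for Theorem 1.

## II. Preliminaries

Alphabets are finite, logarithms are binary, and $h$ is the binary entropy function. We write $[n]=\{1,\dots,n\}$ and $Y^t=(Y_1,\dots,Y_t)$, and $Y_{\sim t}$ is $Y^n$ without its $t$-th entry. Bold letters are sequences, and a single-letter distribution evaluated at bold arguments means its product extension. The symbol $\delta(\varepsilon)$ stands for any quantity that depends only on $\varepsilon$ and the alphabets of the model and vanishes with $\varepsilon$.

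The distance $\mathbb V(P,Q)=\frac12\sum_a|P(a)-Q(a)|$ is convex and does not increase under marginalization. The triangle inequality through $Q_AP_{B|A}$ gives

$$\mathbb V(P_AP_{B|A},Q_AQ_{B|A})\le \mathbb V(P_A,Q_A)+\mathbb E_{Q_A}\mathbb V(P_{B|A},Q_{B|A}).\tag{1}$$

If $P,Q$ are distributions on $\mathcal A$ with $\mathbb V(P,Q)\le\varepsilon\le\frac12$, Fano's inequality applied to an optimal coupling gives

$$|H(P)-H(Q)|\le\varepsilon\log|\mathcal A|+h(\varepsilon).\tag{2}$$

## III. System model and main result

Fix a source $\bar P_U$ and a channel $\bar P_{Y|X}$. In a code of length $n$ and rate $R_0$, the following are independent: the i.i.d. source $U^n$, the common randomness $C$, uniform on $\lfloor2^{nR_0}\rfloor$ values, and the encoder's local randomness $S$. The encoder sends $X_t=f_t(U^{t-1},C,S)$ over the memoryless channel. The decoder draws $V^n$ from a conditional distribution given $(Y^n,C)$. We write $L=(U,X,Y,V)$ and $\mathcal L=\mathcal U\times\mathcal X\times\mathcal Y\times\mathcal V$.

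**Definition 1.** A pair $(\bar P_L,R_0)$ is *achievable* if, for each $\varepsilon>0$, there are codes of rate $R_0$ and lengths $n\to\infty$, and integers $\tilde n$ with $(1-\varepsilon)n<\tilde n\le n$, such that $\mathbb V(P_{L^{\tilde n}},\bar P_L^{\otimes\tilde n})\to0$. The region $\mathcal R$ is the closure of the set of achievable pairs, in both coordinates.

**Theorem 1** ([1, Theorem 1]). *Consider extensions of $\bar P_L$ by a random variable $W$ such that*

$$\bar P_{LW}=\bar P_U\bar P_X\bar P_{W|UX}\bar P_{Y|X}\bar P_{V|WY},\tag{3}$$

$$I(WX;U)\le I(WX;Y).\tag{4}$$

*Let $\mathcal R_{\rm in}$ be the set of pairs $(\bar P_L,R_0)$ having such an extension with*

$$R_0\ge I(W;UXV|Y)+H(X|WY).\tag{5}$$

*Let $\mathcal R_{\rm out}$ be the set of pairs having such an extension with $|\mathcal W|\le|\mathcal L|+4$ and*

$$R_0\ge I(W;UXV|Y).\tag{6}$$

*Then $\mathcal R_{\rm in}\subseteq\mathcal R\subseteq\mathcal R_{\rm out}$.*

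The next theorem closes the gap left open in [1].

**Theorem 2.** *A pair $(\bar P_L,R_0)$ belongs to $\mathcal R$ if and only if there are finite-valued $Z,W$ with*

$$\begin{gathered}\bar P_{LZW}=\bar P_U\bar P_{ZX}\bar P_{W|UXZ}\bar P_{Y|X}\bar P_{V|ZWY},\\ I(W;UX|Z)\le I(ZW;Y),\qquad R_0\ge I(ZW;UXV|Y).\end{gathered}\tag{7}$$

**Remark 1.** Under (3), $I(WX;U)=I(W;U|X)$ and $I(WX;Y)=I(X;Y)$. The right side of (5) therefore equals

$$I(WX;UXV|Y)=I(WX;L)-I(X;Y).\tag{8}$$

**Remark 2.** The seed $S$ makes explicit the stochastic encoder of [1], whose scheme also uses one local random choice across a whole block. The converse in [1] relies on the chain $X_t-(C,U^{t-1})-(U_t,Y_{t+1}^n)$, which can fail for such encoders, for instance when $X_1=X_2=S$. Section V does not use this chain.

## IV. Achievability proof of Theorem 1

We define an ideal distribution, show that a code can imitate it, and then shorten the list of codebooks. Two standard tools are needed. The first is Shannon's random coding theorem.

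**Lemma 1** ([14, Section 3.1]). *Let $R<I(X;Y)$. Draw $\lceil2^{nR}\rceil$ codewords independently from $\bar P_X^{\otimes n}$, and send a uniformly chosen one over $\bar P_{Y|X}$. The error probability of maximum-likelihood decoding, averaged over the codewords, tends to zero as $n\to\infty$.*

**Lemma 2** (Soft covering). *Let $A,B$ be finite-valued random variables and $\mathcal E$ an event, under a probability $Q$. Suppose that*

$$Q(B=b,\mathcal E\mid A=a)\le\gamma\,Q_B(b)$$

*for all $b$ and all $a$ with $Q_A(a)>0$. If $A_1,\dots,A_K$ are independent with law $Q_A$, then*

$$\mathbb E\,\mathbb V\Big(\frac1K\sum_{j=1}^KQ_{B|A=A_j},\,Q_B\Big)\le Q(\mathcal E^c)+\sqrt{\gamma/K}.$$

*Proof.* Write $Q_{B|A}(b|a)=p(b|a)+r(b|a)$, where $p(b|a)=Q(B=b,\mathcal E\mid A=a)$. Since $\mathbb E\,p(b|A)^2\le\gamma Q_B(b)\,\mathbb E\,p(b|A)\le\gamma Q_B(b)^2$, independence and Cauchy–Schwarz give

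$$\mathbb E\Big|\frac1K\sum_jp(b|A_j)-\mathbb E\,p(b|A)\Big|\le Q_B(b)\sqrt{\gamma/K}.$$

The same expression for $r$ is at most $2\,\mathbb E\,r(b|A)=2Q(B=b,\mathcal E^c)$. Add the two bounds, sum over $b$, and halve. ∎

Fix a distribution of the form (3). Until Section IV-D, assume that (4) and (5) are strict. By Remark 1, we can choose $R$ and $\eta>0$ with

$$I(WX;U)+\eta<R<I(X;Y),\qquad R_0+R>I(WX;L)+\eta.\tag{9}$$

We use $k+1$ blocks of length $n$, with $k$ fixed and $n\to\infty$. Put $N=\lceil2^{nR}\rceil$.

### A. Ideal distribution

The random codebook $\mathcal B$ is generated as follows. Draw independent words $\mathbf x_i(m)\sim\bar P_X^{\otimes n}$ for $i\in[k+1]$ and $m\in[N]$. Given these, draw independent words $\mathbf w_i(m,m')\sim\bar P_{W|X}(\cdot|\mathbf x_i(m))$ for $i\in[k]$ and $m,m'\in[N]$.

Under the ideal distribution $Q$, a *path* $M=(M_1,\dots,M_{k+1})$ is uniform on $[N]^{k+1}$ and independent of $\mathcal B$. It selects the words

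$$\mathbf X_i=\mathbf x_i(M_i),\qquad \mathbf W_i=\mathbf w_i(M_i,M_{i+1}).$$

For $i\le k$, we obtain $(\mathbf U_i,\mathbf Y_i,\mathbf V_i)$ by passing $(\mathbf X_i,\mathbf W_i)$ through the memoryless channel $\bar P_{U|XW}\bar P_{Y|X}\bar P_{V|WY}$, which equals $\bar P_{UYV|XW}$ by (3). In the last block we only pass $\mathbf X_{k+1}$ through $\bar P_{Y|X}$ to obtain $\mathbf Y_{k+1}$.

Let $\mathbf L=(\mathbf U,\mathbf X,\mathbf Y,\mathbf V)$ and $\mathbf W$ collect the first $k$ blocks. Along any fixed path, the letters of $(\mathbf X,\mathbf W)$ are i.i.d. with law $\bar P_{XW}$. Hence

$$Q_{\mathbf L\mathbf W}=\bar P_{LW}^{\otimes kn}.\tag{10}$$

Let $\hat M_i$ be the maximum-likelihood estimate of $M_i$ from $\mathbf Y_i$ and the words $\mathbf x_i(\cdot)$, with ties going to the smallest index. Lemma 1 and a union bound over the blocks give

$$Q(\hat M\ne M)\to0.\tag{11}$$

### B. Random coding scheme

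Suppose for now that both nodes know $\mathcal B$.

*Encoder.* Choose $M_1$ uniformly. In block $i$, send $\mathbf x_i(M_i)$. At the end of block $i\le k$, having seen the source block $\mathbf U_i$, choose $M_{i+1}=m'$ with probability proportional to

$$\bar P_{U|XW}\big(\mathbf U_i\,\big|\,\mathbf x_i(M_i),\mathbf w_i(M_i,m')\big),\tag{12}$$

or uniformly if all these weights vanish. This encoder is strictly causal.

*Decoder.* Compute $\hat M$. For $i\le k$, draw $\mathbf V_i$ from $\bar P_{V|WY}(\cdot|\mathbf w_i(\hat M_i,\hat M_{i+1}),\mathbf Y_i)$.

Let $P$ be the distribution induced by this scheme.

**Lemma 3.** $\mathbb E\,\mathbb V(P_{\mathbf L|\mathcal B},Q_{\mathbf L|\mathcal B})\to0$.

*Proof.* Reveal the variables in the order

$$\mathcal B,\ M_1,\ \mathbf U_1,\ M_2,\ \dots,\ \mathbf U_k,\ M_{k+1},\ (\mathbf Y_1,\dots,\mathbf Y_{k+1}),\ \mathbf V,$$

and compare their conditional laws given the past under $P$ and $Q$. These agree for $\mathcal B$, $M_1$ and the channel outputs. They agree for $M_{i+1}$, because (12) is Bayes' rule under $Q$. They agree for $\mathbf V$ whenever $\hat M=M$. Finally, $\mathbf U_i$ has conditional law $\bar P_U^{\otimes n}$ under $P$ and

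$$q_i=\frac1N\sum_{m'}\bar P_{U|XW}\big(\cdot\,\big|\,\mathbf x_i(M_i),\mathbf w_i(M_i,m')\big)$$

under $Q$. Repeated use of (1) gives

$$\mathbb E\,\mathbb V(P_{\mathbf L|\mathcal B},Q_{\mathbf L|\mathcal B})=\mathbb V(P_{\mathcal B\mathbf L},Q_{\mathcal B\mathbf L})\le Q(\hat M\ne M)+\sum_{i=1}^k\mathbb E_Q\mathbb V(q_i,\bar P_U^{\otimes n}).$$

The first term vanishes by (11). For the others, condition under $Q$ on $M_i$ and on $\mathbf x_i(M_i)=\mathbf x$. The $N$ words $\mathbf w_i(M_i,\cdot)$ are then independent with law $\bar P_{W|X}(\cdot|\mathbf x)$. Apply Lemma 2 to the law $\bar P(\mathbf w,\mathbf u|\mathbf x)$, whose second marginal is $\bar P_U^{\otimes n}$ because $U$ and $X$ are independent. Use $\gamma=2^{n(I(WX;U)+\eta)}$ and the event $\{\bar P(\mathbf u|\mathbf x,\mathbf w)\le\gamma\bar P(\mathbf u)\}$. Averaging over $\mathbf x$ yields

$$\mathbb E_Q\mathbb V(q_i,\bar P_U^{\otimes n})\le\bar P_{UXW}^{\otimes n}\big\{\bar P(\mathbf u|\mathbf x,\mathbf w)>\gamma\bar P(\mathbf u)\big\}+\sqrt{\gamma/N}.$$

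This tends to zero by the law of large numbers and (9). ∎

### C. Rate of common randomness

Let $\mathcal B_1,\dots,\mathcal B_K$ be independent copies of $\mathcal B$, where $K=\lfloor2^{(k+1)nR_0}\rfloor$.

**Lemma 4.** $\displaystyle\mathbb E\,\mathbb V\Big(\frac1K\sum_{c=1}^KQ_{\mathbf L|\mathcal B=\mathcal B_c},\,\bar P_L^{\otimes kn}\Big)\to0$.

*Proof.* Put $\theta=2^{kn(I(WX;L)+\eta)}$ and

$$\mathcal E=\{\hat M=M\}\cap\big\{\bar P_{L|XW}(\mathbf L|\mathbf X,\mathbf W)\le\theta\,\bar P_L(\mathbf L)\big\}.$$

By (10), (11) and the law of large numbers, $Q(\mathcal E^c)\to0$.

Fix a codebook $b$ and a value $\boldsymbol\ell$ of $\mathbf L$. Given $b$ and a path $m$ that selects $(\mathbf x,\mathbf w)$, the probability of $\boldsymbol\ell$ is $\bar P_{L|XW}(\boldsymbol\ell|\mathbf x,\mathbf w)$. The second condition in $\mathcal E$ therefore gives

$$Q(\mathbf L=\boldsymbol\ell,\mathcal E\mid\mathcal B=b,M=m)\le\theta\,\bar P_L(\boldsymbol\ell).$$

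Since $\boldsymbol\ell$ contains the channel outputs of the first $k$ blocks, $b$ and $\boldsymbol\ell$ determine $\hat M_1,\dots,\hat M_k$. By the first condition in $\mathcal E$, the left side is thus nonzero for at most $N$ of the $N^{k+1}$ paths, one for each value of $m_{k+1}$. Averaging over paths gives

$$Q(\mathbf L=\boldsymbol\ell,\mathcal E\mid\mathcal B=b)\le\theta N^{-k}\,\bar P_L(\boldsymbol\ell).$$

By (10), Lemma 2 applies to $(\mathcal B,\mathbf L)$ with $\gamma=\theta N^{-k}$. By (9),

$$\gamma/K\le2\cdot2^{kn(I(WX;L)+\eta-R-R_0)}\to0.\qquad∎$$

The final code runs the scheme of Section IV-B with the codebook $\mathcal B_C$, where $C$ is uniform on $[K]$. Given the list, $\mathbf L$ has law $\frac1K\sum_cP_{\mathbf L|\mathcal B=\mathcal B_c}$. By convexity and Lemmas 3 and 4, the expected distance of this law from $\bar P_L^{\otimes kn}$ tends to zero. For each $n$, fix a list that does at least as well as the average.

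These codes have rate $R_0$ and coordinate the first $kn$ of their $(k+1)n$ slots. As $k$ is arbitrary, $(\bar P_L,R_0)$ is achievable.

### D. Boundary cases

Now let $(\bar P_L,R_0)$ be any point of $\mathcal R_{\rm in}$. Since $\mathcal R$ is closed, it suffices to show that $(\bar P_L,R_0')\in\mathcal R$ for every $R_0'>R_0$.

If $I(X;Y)>0$, replace $\bar P_{W|UX}$ in (3) by $(1-\lambda)\bar P_{W|UX}+\lambda\bar P_{W|X}$. By convexity, the new value of $I(W;U|X)$ is at most $(1-\lambda)I(X;Y)$, so (4) is strict. By continuity, (5) is strict at rate $R_0'$ for small $\lambda>0$. The perturbed pair is therefore achievable, and we let $\lambda\to0$.

If $I(X;Y)=0$, then $U$ is independent of $(W,X)$ by (4). Take $R=0$, so that $N=1$. Then $\hat M=M$ and $q_i=\bar P_U^{\otimes n}$, so (11) and Lemma 3 hold trivially. Section IV-C applies unchanged at rate $R_0'>I(WX;L)$.

This proves $\mathcal R_{\rm in}\subseteq\mathcal R$. ∎

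## V. Outer bound of Theorem 1

Take a code of length $n$ with $\mathbb V(P_{L^{\tilde n}},\bar P_L^{\otimes\tilde n})\le\varepsilon\le\frac12$ and $\tilde n>(1-\varepsilon)n$. Then $n-\tilde n\le2\varepsilon\tilde n$. Let $T$ be uniform on $[\tilde n]$ and independent of everything else, and set

$$W=(C,Y_{\sim T},T).$$

By convexity, $\mathbb V(P_{L_T},\bar P_L)\le\varepsilon$.

### A. Bound on $R_0$

Applying (2) to $L^{\tilde n}$ and to $L_T$ gives $H(L^{\tilde n})\ge\tilde nH(L_T)-\tilde n\delta(\varepsilon)$. Also, $H(Y^n)\le\tilde nH(Y_T)+(n-\tilde n)\log|\mathcal Y|$. Therefore

$$\begin{aligned}nR_0\ge I(C;L^{\tilde n}|Y^n)&\ge H(L^{\tilde n})-H(Y^n)-H(L^{\tilde n}|CY^n)\\&\ge\tilde nH(L_T|Y_T)-\sum_{t\le\tilde n}H(L_t|CY^nL^{t-1})-\tilde n\delta(\varepsilon).\end{aligned}\tag{13}$$

Dropping $L^{t-1}$ from the conditioning bounds the sum by $\tilde nH(L_T|WY_T)$. Hence

$$I(W;U_TX_TV_T|Y_T)\le(1+2\varepsilon)R_0+\delta(\varepsilon).\tag{14}$$

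### B. Information constraint

We have

$$\begin{aligned}\tilde nI(WX_T;U_T)&\overset{(a)}=\sum_{t\le\tilde n}I(CY_{\sim t}X_t;U_t)\overset{(b)}\le\sum_{t\le n}I(CSU^{t-1}Y^n;U_t)\\&\overset{(c)}=I(U^n;Y^n|CS)\overset{(d)}\le I(X^n;Y^n)\\&\overset{(e)}\le\sum_{t\le n}I(X_t;Y_t)\overset{(f)}\le\tilde nI(X_T;Y_T)+\tilde n\delta(\varepsilon).\end{aligned}\tag{15}$$

Step (a) holds because $U_T$ is independent of $T$, and (b) because $X_t$ is a function of $(C,S,U^{t-1})$. Step (c) is the chain rule, as $U_t$ is independent of $(C,S,U^{t-1})$. Step (d) is data processing, and (e) holds because the channel is memoryless and used without feedback. In (f) we use concavity in the input law for $t\le\tilde n$ and bound each remaining term by $\log|\mathcal Y|$.

### C. The auxiliary random variable

The law of $(L_T,W)$ has the form (3), for three reasons:

- For each $t$, $U_t$ has law $\bar P_U$ and is independent of $X_t$. Hence $U_T$ is independent of $X_T$.
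- Given $(U_T,X_T,W)$, the output $Y_T$ has law $\bar P_{Y|X}(\cdot|X_T)$.
- Given $(U_T,X_T,W,Y_T)$, the law of $V_T$ depends only on $(C,Y^n,T)$, that is, on $(W,Y_T)$.

To bound the alphabet of $W$, drop the subscript $T$ and consider the vectors

$$\big(P_{L|W=w},\ H(U|X,W=w),\ H(L|Y,W=w)\big).$$

They lie in an affine space of dimension $|\mathcal L|+1$. By Carathéodory's theorem, their mean is a convex combination of at most $|\mathcal L|+2$ of them. Use these weights as the new law of $W$, keeping $P_{L|W}=P_{UX|W}\bar P_{Y|X}P_{V|WY}$. This preserves $P_L$, the form (3), and the left sides of (14) and (15).

Finally, let $(\bar P_L,R_0)\in\mathcal R$. Choose achievable pairs converging to it, and apply the above to the $j$-th pair with $\varepsilon=1/j$, $j\ge2$. We obtain distributions of the form (3) on the fixed alphabet $\mathcal L\times[|\mathcal L|+2]$. Such distributions form a compact set, being a continuous image of a product of simplices, so a subsequence converges to one of them. The limit has marginal $\bar P_L$. By (14), (15) and continuity, it satisfies (6) and (4). Thus $\mathcal R\subseteq\mathcal R_{\rm out}$, and Theorem 1 is proved. ∎

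## Appendix: The exact region

We prove Theorem 2. Write $D=(U,X)$.

### A. Achievability

Suppose first that both inequalities in (7) are strict. Choose $R$ and $\eta>0$ with

$$I(W;D|Z)+\eta<R<I(ZW;Y),\qquad R_0+R>I(ZW;L)+\eta.$$

We follow Section IV with the changes below.

*Ideal distribution.* For $i\le k$, the codebook has words $\mathbf z_i(m)\sim\bar P_Z^{\otimes n}$ and $\mathbf w_i(m,m')\sim\bar P_{W|Z}(\cdot|\mathbf z_i(m))$. Under $Q$, the words selected by the uniform path pass through $\bar P_{L|ZW}=\bar P_{D|ZW}\bar P_{Y|X}\bar P_{V|ZWY}$. Block $k+1$ is unchanged. As in (10), $(\mathbf L,\mathbf Z,\mathbf W)$ is exactly i.i.d.

*Decoder.* We decode backwards, as in [15]. Compute $\hat M_{k+1}$ as before, which is reliable because $R<I(ZW;Y)\le I(X;Y)$. For $i=k,\dots,1$, obtain $\hat M_i$ by maximum likelihood for the channel $\bar P_{Y|ZW}$ and the codewords $(\mathbf z_i(m),\mathbf w_i(m,\hat M_{i+1}))$, $m\in[N]$. With the true $M_{i+1}$ in place of $\hat M_{i+1}$, these form an i.i.d. random code under $Q$. Lemma 1 and a union bound over the largest wrongly decoded index give (11). The decoder then draws $\mathbf V_i$ from $\bar P_{V|ZWY}$, using the decoded words.

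*Encoder.* In block $i\le k$, draw $\mathbf X_i\sim\bar P_{X|Z}(\cdot|\mathbf z_i(M_i))$ locally and send it. Then choose $M_{i+1}=m'$ with probability proportional to $\bar P_{D|ZW}(\mathbf D_i|\mathbf z_i(M_i),\mathbf w_i(M_i,m'))$.

*Analysis.* Under $P$, the conditional law of $\mathbf D_i$ given the past is $\bar P_{D|Z}(\cdot|\mathbf z_i(M_i))$, since $\bar P_{D|Z}=\bar P_U\bar P_{X|Z}$. The proof of Lemma 3 therefore applies with $\mathbf D_i$ in place of $\mathbf U_i$. It uses Lemma 2 for the law $\bar P(\mathbf w,\mathbf d|\mathbf z)$, with $\gamma=2^{n(I(W;D|Z)+\eta)}$ and the event $\{\bar P(\mathbf d|\mathbf z,\mathbf w)\le\gamma\bar P(\mathbf d|\mathbf z)\}$.

The proof of Lemma 4 applies with $(Z,W)$ in place of $(X,W)$. Indeed, when $\hat M=M$, backward decoding determines the path from $b$, $\boldsymbol\ell$ and $m_{k+1}$, so again at most $N$ paths contribute. Hence the pair is achievable.

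*Boundary cases.* Suppose $I(X;Y)>0$. Mix the given law, with weight $1-\lambda$, with the law that has the same $\bar P_{UXY}$, $Z=X$, and constant $W,V$. Record the choice in $Z$. The factorization is preserved, and $I(ZW;Y)-I(W;D|Z)$ becomes at least $\lambda I(X;Y)>0$. We conclude as in Section IV-D. If $I(X;Y)=0$, then $I(ZW;Y)=I(W;D|Z)=0$, and $N=1$ works as it did there.

### B. Converse

Take a code and a time index $T$ as in Section V, and set

$$Z=(C,D^{T-1},T),\qquad W=Y_{T+1}^n.$$

The symbol $U_T$ is independent of $(Z,X_T)$. Given $(D_T,Z,W)$, the output $Y_T$ has law $\bar P_{Y|X}(\cdot|X_T)$. Given $(C,D^t,Y_t^n)$, the law of $Y^{t-1}$ depends only on $X^{t-1}$, so the law of $V_t$ does not depend on $D_t$. These three facts give the factorization in (7).

The sum in (13) is at most $\tilde nH(L_T|ZWY_T)$, so

$$I(ZW;U_TX_TV_T|Y_T)\le(1+2\varepsilon)R_0+\delta(\varepsilon).$$

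Csiszár's sum identity [14, Section 2.3] is the equality in

$$\begin{aligned}\tilde nI(W;D_T|Z)&\le\sum_{t\le n}I(Y_{t+1}^n;D_t|CD^{t-1})=\sum_{t\le n}I(D^{t-1};Y_t|CY_{t+1}^n)\\&\le\tilde nI(ZW;Y_T)+\tilde n\delta(\varepsilon).\end{aligned}$$

Now drop the subscript $T$ and apply Carathéodory's theorem twice. First reweight $Z$, keeping $P_{LW|Z}$ and preserving

$$P_L,\qquad I(W;D|Z)+H(Y|ZW),\qquad H(L|YZW).$$

Then, for each $z$, reweight $P_{W|Z=z}$, keeping $P_{L|ZW}$ and preserving

$$P_{L|Z=z},\qquad H(Y|W,Z=z)-H(D|W,Z=z),\qquad H(L|Y,W,Z=z).$$

Both steps preserve the factorization, $I(ZW;Y)-I(W;D|Z)$ and $I(ZW;L|Y)$. After relabeling $W$ separately for each $z$, both auxiliary alphabets have at most $|\mathcal L|+2$ elements. The compactness argument of Section V-C now yields (7). ∎

## References

[1] G. Cervia, L. Luzzi, M. Le Treust and M. R. Bloch, "Strong coordination over noisy channels with strictly causal encoding," arXiv:1809.10934, 2018.

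[2] P. Cuff, H. Permuter and T. Cover, "Coordination capacity," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, 2010.

[3] P. Cuff and C. Schieler, "Hybrid codes needed for coordination over the point-to-point channel," *Proc. Allerton Conference*, 2011, arXiv:1110.0425.

[4] G. Cervia, L. Luzzi, M. Le Treust and M. R. Bloch, "Strong coordination of signals and actions over noisy channels with two-sided state information," arXiv:1801.10543, 2018.

[5] C. Choudhuri, Y.-H. Kim and U. Mitra, "Causal state communication," arXiv:1203.6027, 2012.

[6] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[7] E. C. Song, P. Cuff and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, vol. 62, no. 4, 2016.

[8] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, no. 2, 1975.

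[9] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, 1993.

[10] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, 2006.

[11] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 44, 1978.

[12] I. Newman, "Private vs. common random bits in communication complexity," *Inf. Process. Lett.*, vol. 39, no. 2, 1991.

[13] A. Winter, "Compression of sources of probability distributions and density operators," arXiv:quant-ph/0208131, 2002.

[14] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[15] F. M. J. Willems and E. C. van der Meulen, "The discrete memoryless multiple-access channel with cribbing encoders," *IEEE Trans. Inf. Theory*, vol. 31, no. 3, 1985.
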